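# Unsupervised Binary Trees Are Consistent up to the Optimal Dimension $p\log p=o(n^2)$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fraiman, Ghattas and Svarc introduced CUBT, a clustering method based on binary rules on the original variables. They studied its consistency in fixed dimension, under a condition on the density. We let the dimension $p$ grow with the sample size $n$ and assume no density. When the high-dimensional part of the data is sub-Gaussian, the empirical tree is strongly consistent as soon as $p\log p=o(n^2)$. This holds for the original splitting criterion if the norms of the observations concentrate, and for a corrected criterion in general. Outside this range no procedure can recover the population partition, even for Gaussian data. We also give a finite-sample bound, which is minimax optimal when $p$ grows polynomially. In fixed dimension a finite second moment suffices.

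*Running title:* Clustering trees in high dimension.

## 1 Introduction

A clustering is much easier to use when a few conditions on the measured variables describe each group. In supervised learning, CART [2] provides such descriptions. Fraiman, Ghattas and Svarc [1] carried the idea over to unlabelled data with CUBT (clustering using unsupervised binary trees). The method grows a tree by greedily reducing the within-node sum of squares, and then prunes and joins its leaves.

The main result of [1], Theorem 3.1 there, states that the empirical tree converges almost surely to the tree grown on the underlying distribution. The dimension is fixed, the distribution has a finite second moment and a density $f$ with $\|x\|^2f(x)$ bounded, and no rate is given. Short descriptions matter most when variables are numerous, so it is natural to ask how large $p$ can be.

Several related results are known in fixed dimension. Nobel and Olshen [3] studied the continuity of greedy tree-structured vector quantizers. Scornet et al. [4] showed that empirical CART cuts approach the set of theoretical cuts, and Banerjee and McKeague [5] studied the limit law of a split point. Work on explainable clustering, such as [6] and [7], deals with the cost or the computation of a tree on a given data set.

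In high dimension, Wager and Walther [8], Klusowski and Tian [9] and Mazumder and Wang [10] analysed regression trees with a scalar response, where $p$ enters the stochastic error through $\log p$. These are the closest results we know. In CUBT, however, the response is the whole vector. Applying their concentration bounds to each coordinate controls a node mean up to $\sqrt{p/n}$, ignoring logarithms, and so requires $p=o(n)$. Beyond that range the empirical node means are in fact inconsistent.

We show that the tree stays consistent much longer than its node means. Our results are the following.

a) **Dimension.** *The tree is strongly consistent when $p\log p=o(n^2)$.* The coordinates may be dependent, and we use neither sample splitting nor a balance constraint on the cuts.

b) **Optimality.** *No procedure is consistent in a larger range.* The lower bound uses only Gaussian laws with a well-separated population tree.

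c) **Rate.** *Every split is optimal for the population up to an error of order $\sqrt{\log n/n}+\sqrt{p\log n}/n$.* This order is minimax when $n^c\le p\le n^2$, for any fixed $c>0$.

d) **Generality.** *In fixed dimension only $\mathbb E\|X\|^2<\infty$ is needed.* Atoms and ties are allowed.

The correction to the criterion removes the diagonal of a Gram matrix. This device comes from two-sample testing (Bai and Saranadasa [11], Chen and Qin [12]), and Ndaoud [13] used it for clustering. The main difficulty in the proof is to handle very unbalanced cuts without losing logarithms. For this we combine van Handel's comparison theorem [14] with Föllmer's drift (see [15]). The comparison theorem was applied to polynomial moments by Chen and Sanz-Alonso [16]. The lower bound uses Ingster's mixture over random signs [17].

Section 2 describes the population and empirical algorithms, and Section 3 states the results. Section 4 works out three models, and Section 5 concludes. The Appendix contains the proofs.

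## 2 The population and empirical algorithms

Let $X=(X(1),\dots,X(p))$ have law $P$ on $\mathcal S=\mathbb R^p$, with $\mathbb E\|X\|^2<\infty$. Let $X_1,\dots,X_n$ be independent copies, with mean $\bar X$. For a Borel set $A$ put
$$\alpha_A=P(A),\qquad \mu_A=\mathbb E(X\mid X\in A),\qquad R(A)=\mathbb E\big(\|X-\mu_A\|^2\,1_A(X)\big).$$
Hats denote empirical versions, and $n_A=n\hat\alpha_A$. The letter $C$ denotes universal constants. We call $X$ *$\sigma$-sub-Gaussian* if $\mathbb E e^{\langle v,X-\mathbb EX\rangle}\le e^{\sigma^2\|v\|^2/2}$ for all $v$.

A *cut* on variable $j$ with threshold $a\in\mathbb R$ is a set $\{x(j)\le a\}$ or $\{x(j)<a\}$. The distinction matters only in the presence of atoms. A *split of order $D$* is a pair $(t\cap H,\,t\setminus H)$, where $H$ is a cut and $t$ is an intersection of at most $D-1$ cuts or complements of cuts.

### 2.1 Forward step

The gain of a pair of disjoint sets is, by Lemma 3.1 of [1],
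$$\Delta(A,B)=R(A\cup B)-R(A)-R(B)=h(\alpha_A,\alpha_B)\,\|\mu_A-\mu_B\|^2,\qquad h(a,b)=\frac{ab}{a+b}.$$
It is zero if one of the sets is null. We write $\Delta(t,H)=\Delta(t\cap H,t\setminus H)$ and $\Delta^*(t)=\sup_H\Delta(t,H)$.

Fix a minimal mass $\tau\in(0,1)$ and a minimal gain $\theta>0$. A finite binary tree of cuts is an *$\varepsilon$-tree* of $P$ if

- every internal node $t$, with cut $H_t$, satisfies $\alpha_t\ge\tau-\varepsilon$ and $\Delta(t,H_t)\ge\max\{\Delta^*(t),\theta\}-\varepsilon$;
- every leaf $t$ satisfies $\alpha_t\le\tau+\varepsilon$ or $\Delta^*(t)\le\theta+\varepsilon$.

The $0$-trees are the *population trees*. They are the possible outputs of the population algorithm of [1], with $\theta=\mathit{mindev}\times R(\mathcal S)$, when ties are resolved arbitrarily.

We turn to the sample. If $n_An_B>0$, put $\hat h=h(\hat\alpha_A,\hat\alpha_B)$ and
$$u_i=\sqrt{n\hat h}\,\Big(\frac{1_A(X_i)}{n_A}-\frac{1_B(X_i)}{n_B}\Big),$$
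so that $\sum u_i=0$ and $\sum u_i^2=1$. Otherwise put $u_i=0$. The empirical gain and its diagonal part are
$$\hat\Delta(A,B)=\frac1n\Big\|\sum_iu_iX_i\Big\|^2,\qquad \hat b(A,B)=\frac1n\sum_iu_i^2\|X_i-\bar X\|^2 .$$
The *plain score* is $\hat\Delta-\hat R(\mathcal S)/n$ and the *corrected score* is $\hat\Delta-\hat b$. Both are set to zero if $n_An_B=0$. Each subtracts an average of the numbers $\|X_i-\bar X\|^2/n$, so they differ by at most the observable quantity
$$\omega_n=\frac1n\max_{i,k}\big|\,\|X_i-\bar X\|^2-\|X_k-\bar X\|^2\big|.$$

Given a score and parameters $\hat\tau,\hat\theta$, the empirical tree $\hat T_n$ is grown from the root. At a node $t$, consider the cuts that leave observations on both sides. If $\hat\alpha_t\ge\hat\tau$ and one of them has score at least $\hat\theta$, then $t$ is split by any one of maximal score. Otherwise $t$ is a leaf.

The plain score ranks these cuts exactly as $\hat\Delta$ does. It gives the forward algorithm of [1], with $\hat\tau=[\tau n]/n$ and $\hat\theta=(\mathit{mindev}-1/n)\hat R(\mathcal S)$. To keep $\hat\theta=\theta$ as $p$ grows, one runs that algorithm with $\mathit{mindev}=1/n+\theta/\hat R(\mathcal S)$.

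For two trees with the same shape and the same splitting variables, let
$$\operatorname{err}(T,T')=\sum_{\text{leaves}}P(t\,\triangle\,t'),\qquad d(T,T')=\operatorname{err}(T,T')+\sum_{\text{internal nodes}}|a_t-a_{t'}|,$$
where $t,t'$ are corresponding nodes and $a_t,a_{t'}$ are their thresholds. For any other pair of trees both quantities are $+\infty$.

### 2.2 Backward step

Let $J$ be a set of variables and $\delta\in(0,1)$. For a union of leaves $A$, let $F_A$ be the support of $X_J=(X(j))_{j\in J}$ given $X\in A$. Let $q_{A,B}$ be the quantile function of $\operatorname{dist}(X_J,F_B)$ given $X\in A$. The dissimilarity of $A$ and $B$ is
$$\frac1\delta\max\Big\{\int_0^\delta q_{A,B},\ \int_0^\delta q_{B,A}\Big\},$$
and it is estimated by plugging in the empirical law.

Pruning merges sibling leaves whose dissimilarity is below a given level. Joining then merges the closest pair of groups repeatedly, until a given number of groups or a given level is reached. In [1], $J$ consists of all the variables. In high dimension we take $J$ to be the variables used by the tree.

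## 3 Consistency of CUBT in high dimension

We start with a continuity property of the gain that does not involve $p$. Let $\varphi$ be a nondecreasing function such that
$$\mathbb E\big(\langle v,X-\mathbb EX\rangle^2\,1_A(X)\big)\le\varphi(\alpha_A)$$
for all Borel sets $A$ and unit vectors $v$. Put $\psi(\eta)=12\varphi(1)\eta^{1/4}+3\varphi(\sqrt\eta)$.

**Lemma 3.1.** *Every gain is at most the largest eigenvalue of $\operatorname{Cov}(X)$. If $P(A\triangle A')+P(B\triangle B')\le\eta$, then*
$$|\Delta(A,B)-\Delta(A',B')|\le\psi(\eta).$$
*In particular, $\Delta(A,B)\le\psi(\min\{\alpha_A,\alpha_B\})$.*

**Remark 3.1 (Bounded depth).** Suppose $\psi(\alpha_0)<\theta/2$. A split with gain at least $\theta/2$ leaves mass greater than $\alpha_0$ on each side, so a path of such splits has length at most $1/\alpha_0$. If $X$ is $\sigma$-sub-Gaussian, the Cauchy–Schwarz inequality allows $\varphi(\eta)=C\sigma^2\sqrt\eta$. Then $\psi(\eta)=C\sigma^2\eta^{1/4}$, and $\alpha_0$ depends only on $\theta/\sigma^2$.

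Our first theorem holds for finite samples and needs no identifiability condition.

**Theorem 3.1.** *Let $X$ be $\sigma$-sub-Gaussian, $n\ge3$ and $p\le n^2$.*

*(a) For an integer $D\ge1$, let $L=D\log n$ and $r=\sqrt{L/n}+\sqrt{pL}/n+L^2/n$. With probability at least $1-n^{-2}$, all splits $(A,B)$ of order $D$ satisfy*
$$|\hat\Delta-\hat b-\Delta|\le C\sigma^2r,\qquad |\hat\alpha_A-\alpha_A|+|\hat\alpha_B-\alpha_B|\le Cr, \tag{1}$$
*and moreover*
$$\max_i\big|\,\|X_i-\bar X\|^2-\|X_i-\mathbb EX\|^2\big|\le C\sigma^2nr. \tag{2}$$

*(b) Let $\hat\tau=\tau$, $\hat\theta=\theta$ and*
$$r_n=\sqrt{\frac{\log n}{n}}+\frac{\sqrt{p\log n}}{n}.$$
*There is a constant $K=K(\sigma,\theta)$ such that, with probability at least $1-n^{-2}$, the corrected score yields a $Kr_n$-tree and the plain score yields a $K(r_n+\omega_n)$-tree.*

For the asymptotic result, the dimension $p=p_n$ and the law $P=P_n$ may depend on $n$. All samples are defined on one probability space. We use three hypotheses.

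**H1 (Tails).** We have $X=Z+W$, where $Z$ and $W$ are the projections of $X$ on two orthogonal subspaces, which may depend on $n$. The vector $W$ is $\sigma$-sub-Gaussian, with $\sigma$ fixed. Also $\|Z_i\|\le\xi_i$ for $i\le n$, where $\xi_1,\xi_2,\dots$ is one i.i.d. sequence with $\mathbb E\xi_1^2<\infty$.

**H2 (Concentration of the norm).** Almost surely, $\max_{i\le n}\big|\,\|W_i-\mathbb EW\|^2-\mathbb E\|W-\mathbb EW\|^2\big|=o(n)$.

**H3 (Separation).** There are population trees $T_n$ of $P_n$ and positive numbers $c$ and $c(\eta)$, $\eta>0$, not depending on $n$, with the following properties. Each leaf has $\alpha_t\le\tau-c$ or $\Delta^*(t)\le\theta-c$. Each internal node has $\alpha_t\ge\tau+c$, $\Delta^*(t)\ge\theta+c$ and
$$\Delta(t,H)\le\Delta^*(t)-c(\eta) \tag{3}$$
whenever $H$ and $H_t$ use different variables or $P_n(t\cap(H\triangle H_t))\ge\eta$.

The vectors $Z$ and $W$ may be dependent, and the algorithm does not need to know the subspaces. Under H1, hypothesis H2 is automatic if $p=o(n)$, by (7) in the Appendix. For an i.i.d. sequence with a fixed law and a finite second moment, H1 and H2 hold with $W=0$.

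**Theorem 3.2.** *Assume H1 and*
$$p\log p=o(n^2),$$
*and let $\hat\tau\to\tau$ and $\hat\theta\to\theta$ a.s. Let $\hat T_n$ be grown with the corrected score or, if H2 holds, with either score. Then almost surely, however empirical ties are broken, $\hat T_n$ is an $\varepsilon_n$-tree of $P_n$ for some $\varepsilon_n\to0$. In addition, the following hold almost surely.*

*(i) Under H3, $\hat T_n$ eventually has the same shape and splitting variables as $T_n$, and $\operatorname{err}(\hat T_n,T_n)\to0$. If (3) also holds whenever the thresholds of $H$ and $H_t$ differ by at least $\eta$, then $d(\hat T_n,T_n)\to0$.*

*(ii) If $P_n=P$ is fixed, then without H3, $\inf_Td(\hat T_n,T)\to0$, where $T$ ranges over the population trees of $P$.*

**Remark 3.2 (Ties).** When the population tree is unique, (ii) gives the conclusion of Theorem 3.1 of [1] without its condition on the density. With ties, convergence to one prescribed tree can fail, even under the conventions of [1].

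To see this, take $X\sim N(0,I_2)$, $\theta<2/\pi$ and the plain score. By (8) below, the optimal root cuts are at $0$, on either variable. By (ii), empirical maximizers on different variables eventually induce different bipartitions of the sample. Different bipartitions have equal empirical gain with probability zero. By symmetry, the second variable is therefore chosen with probability tending to $1/2$, while the population rule of [1] chooses the first.

The next theorem shows that the range of dimensions and the rate are optimal. Let $\mathcal G_p$ be the class of centred Gaussian laws on $\mathbb R^p$ with covariance at most $4I$.

**Theorem 3.3.** *(a) There is a universal $c_0>0$ with the following property. For $p\ge32$ and any rule that selects a cut $\hat H$ from the sample, there is a law in $\mathcal G_p$ under which, with probability at least $1/2$,*
$$\Delta^*(\mathcal S)-\Delta(\mathcal S,\hat H)\ge c_0\min\Big\{1,\ \sqrt{\frac{\log p}{n}}+\frac{\sqrt{p\log p}}{n}\Big\}.$$

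*(b) Suppose that $p\log p\ge\kappa n^2$ along a subsequence, with $\kappa>0$, and let $\tau=3/4$ and $\theta=1/2$. Consider any procedure that partitions $\mathbb R^p$ into two Borel sets. For large $n$ in the subsequence, there are laws $P_n\in\mathcal G_p$ satisfying H1 and H3, with two-leaf population trees, for which the following holds with probability at least $1/2$: under either matching of the two sets with the two leaves, the probabilities of the symmetric differences sum to at least $1/4$.*

Finally, consistency passes to the backward step under a regularity condition on the supports.

**Theorem 3.4.** *In the setting of Theorem 3.2, suppose that $d(\hat T_n,T)\to0$ a.s. for a fixed tree $T$. Let $J$ be a fixed finite set of variables that includes those of $T$, and suppose that the law $Q$ of $X_J$ does not depend on $n$. Assume that each leaf $t$, viewed in $\mathbb R^J$, satisfies $\operatorname{supp}Q\cap\bar t=F_t$. Assume also that no comparison made in the population pruning and joining of $T$ is an equality.*

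*Then, almost surely, the final empirical partition eventually has as many groups as the population one. With a suitable labelling of the groups, $\sum_iP_n(\hat t_i^*\triangle t_i^*)\to0$.*

## 4 Some examples

### 4.1 Gaussian groups with a common covariance

Let $X=M+G$, where the random centre $M$ has bounded norm and $G$ is an independent centred Gaussian vector with covariance of bounded operator norm. Models M1, M2 and M4 of [1] have this form. Hypothesis H1 holds with $Z=0$.

Expand $\|X_i-\mathbb EX\|^2$ and apply the usual tail bounds for weighted chi-square and Gaussian variables. With probability at least $1-n^{-2}$, the maximum in H2 is $O(\sqrt{p\log n}+\log n)$. Thus H2 holds when $p\log p=o(n^2)$, and $\omega_n=O(r_n)$ by (2). The original splitting criterion therefore attains the optimal range of dimensions. By Theorem 3.3(a), it also attains the minimax rate on $\mathcal G_p$ when $n^c\le p\le n^2$.

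### 4.2 Many irrelevant variables

Let $X=(Z,W)$, where $Z$ has any fixed law $Q$ with a finite second moment. Let $W$ be an independent $\sigma$-sub-Gaussian vector with $\operatorname{Cov}(W)\le\lambda I$, for a fixed $\lambda<\theta$.

In a node defined by $Z$, a cut on $W$ has gain at most $\lambda$, and a cut on $Z$ has the same gain as under $Q$. So for $\varepsilon<\theta-\lambda$, every $\varepsilon$-tree of $P_n$ is an $\varepsilon$-tree of $Q$. By Theorem 3.2 and the proof of its part (ii), $\hat T_n$ eventually ignores $W$ and approaches the set of population trees of $Q$.

Suppose that $Q$ has a unique population tree, which uses all the coordinates of $Z$ and meets the conditions of Theorem 3.4. Then all three stages are consistent when distances are computed on the selected variables. The limit is the population partition of [1], defined with all $p$ variables, because the support of a product law is the product of the supports.

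### 4.3 A model in which the correction is needed

Let $X=(2\epsilon,\zeta G)$, where $\epsilon$ is a random sign, $\zeta$ is Bernoulli$(1/2)$ and $G\sim N(0,I_{p-1})$, all independent. Take $\tau=1/4$ and $\theta=1$. Separating the two values of $X(1)$ has gain $4$, and cuts on other variables have gain at most $1/2$. So H1 and H3 hold, with a two-leaf tree.

Let $p/n\to\infty$ and $p\log p=o(n^2)$. The corrected score is consistent by Theorem 3.2. By (1), (2) and chi-square concentration, almost surely $\hat\Delta=\hat b+O(1)$ at the root, and $\|X_i-\bar X\|^2=p(\zeta_i+o(1))$ uniformly in $i$.

The correct cut has $\hat b=(1/2+o(1))p/n$. The set $A=\{x(2)\le-1\}$ has mass below $0.1$, and all its observations have $\zeta_i=1$. They carry weight $\sum_{X_i\in A}u_i^2=1-\hat\alpha_A$, so this cut has $\hat b\ge(0.9+o(1))p/n$. Hence the plain score splits the root on a wrong variable for all large $n$.

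## 5 Concluding remarks

For sub-Gaussian data with a well-separated tree, recovering the CUBT partition takes a sample size of larger order than $\sqrt{p\log p}$, and the greedy algorithm needs no more than that. The original criterion achieves this when the norms of the observations concentrate. Otherwise it can fail once $p/n\to\infty$, and subtracting $\hat b$ repairs it. The statistic $\omega_n$ bounds the effect of this correction on a given data set.

We have not determined the exact constant at the transition $n\asymp\sqrt{p\log p}$. When $p$ grows more slowly than every power of $n$, our upper and lower rates may differ by a factor of up to $\sqrt{\log n}$. Heavy tails are covered only in the component $Z$, and the backward step only for distances on a bounded number of variables.

## 6 Appendix

### 6.1 Proof of Lemma 3.1

Assume $\mathbb EX=0$, and let $\lambda\le\varphi(1)$ be the largest eigenvalue of $\operatorname{Cov}(X)$. The Cauchy–Schwarz inequality gives $\|\mathbb E\,Xe(X)\|^2\le\lambda\|e\|_2^2$ for $e\in L^2(P)$. The first claim follows by taking the unit vector $e=\sqrt{h(\alpha_A,\alpha_B)}\,(1_A/\alpha_A-1_B/\alpha_B)$.

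Put $e_A=1_A/\sqrt{\alpha_A}$, with $e_A=0$ if $A$ is null, and $g(A)=\|\mathbb E\,Xe_A(X)\|^2$. Then $g(A)\le\varphi(\alpha_A)$ and
$$\Delta(A,B)=g(A)+g(B)-g(A\cup B).$$
Let $P(A\triangle A')\le\eta$. If $\max\{\alpha_A,\alpha_{A'}\}\le\sqrt\eta$, then $|g(A)-g(A')|\le\varphi(\sqrt\eta)$. Otherwise
$$\|e_A-e_{A'}\|_2\le\frac{2\|1_A-1_{A'}\|_2}{\max\{\|1_A\|_2,\|1_{A'}\|_2\}}\le2\eta^{1/4},$$
and so $|g(A)-g(A')|\le4\lambda\eta^{1/4}$. Applying these bounds to the three terms proves the second claim. For the last claim, replace the set of smaller mass by $\emptyset$. ∎

### 6.2 Two auxiliary lemmas

We write $|V|_s=(\mathbb E\|V\|^s)^{1/s}$. We use the following result of van Handel [14, Corollary 1.2].

> There is a universal constant $c_1$ with the following property. Let $Y$ be a centred random vector in $\mathbb R^p$ with $\mathbb P(|\langle v,Y\rangle|>y)\le2e^{-y^2/2}$ for all unit vectors $v$ and all $y\ge0$. Then $Y$ can be coupled with $G\sim N(0,I_p)$ so that $Y=c_1\mathbb E(G\mid Y)$.

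A centred $1$-sub-Gaussian vector $Y$ satisfies this tail condition by Chernoff's bound. Integrating its moment generating function against a Gaussian law also gives, for unit vectors $v$,
$$\mathbb Ee^{\langle v,Y\rangle^2/4}\le\sqrt2,\qquad \mathbb Ee^{\|Y\|^2/4}\le2^{p/2}. \tag{4}$$

In the first lemma, $\ell$ measures the cost of conditioning on a small node. What matters is that $\ell$ does not multiply $\sqrt p$.

**Lemma 6.1.** *Let $Y$ be centred and $1$-sub-Gaussian in $\mathbb R^p$. Let $Y_1,\dots,Y_m$ be independent, each having a density bounded by $e^\ell$ with respect to the law of $Y$. Put $Y_i^\circ=Y_i-\mathbb EY_i$. For constants $u_i$ with $\sum u_i^2\le1$ and for $s\ge2$,*
$$\Big|\sum_{i\ne k}u_iu_k\langle Y_i^\circ,Y_k^\circ\rangle\Big|_s\le C\big(\sqrt{ps}+s(s+\ell)\big).$$

*Proof. Step 1: comparison.* Independently for each $i$, draw $G_i$ from the conditional law of $G$ given $Y=Y_i$ in van Handel's coupling. Then $Y_i=c_1\mathbb E(G_i\mid Y_i)$, and $G_i$ has a density bounded by $e^\ell$ with respect to $N(0,I_p)$. Since only terms with $i\neq k$ appear, the sum in the lemma equals $c_1^2\,\mathbb E(\Xi\mid Y_1,\dots,Y_m)$, where
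$$\Xi=\sum_{i\ne k}u_iu_k\langle G_i-\mathbb EG_i,\,G_k-\mathbb EG_k\rangle.$$
By Jensen's inequality it suffices to bound $|\Xi|_s$.

*Step 2: Föllmer's drift.* Let $f\le e^\ell$ be the density of $G_i$. Let $(B_t)_{t\le1}$ be a standard Brownian motion and put $F(t,x)=\mathbb Ef(x+B_{1-t})$. This function is smooth and positive for $t<1$. Put
$$v_t=\nabla\log F(t,B_t),\qquad E_t=\int_0^t\|v_y\|^2dy.$$
Reweight the Wiener measure by $f(B_1)$. Under the new measure, $B_1$ has the law of $G_i$, and $\tilde B_t=B_t-\int_0^tv_y\,dy$ is a Brownian motion by Girsanov's theorem. For $t<1$, Itô's formula gives
$$\ell\ge\log F(t,B_t)=\int_0^t\langle v_y,d\tilde B_y\rangle+\tfrac12E_t.$$
Rearranging,
$$\frac{E_t}8-\frac\ell2\le-\frac12\int_0^t\langle v_y,d\tilde B_y\rangle-\frac{E_t}8.$$
The exponential of the right side is a positive local martingale, so its expectation is at most one. Letting $t\uparrow1$ gives $\mathbb Ee^{E_1/8}\le e^{\ell/2}$ under the new measure.

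Since $\|\int_0^1v_y\,dy\|^2\le E_1$, we can realize $G_i=G_i'+V_i$ with independent pairs $(G_i',V_i)$, where $G_i'\sim N(0,I_p)$ and $\mathbb Ee^{\|V_i\|^2/8}\le e^{\ell/2}$. In particular $|V_i|_s\le C\sqrt{s+\ell}$.

*Step 3: decoupling.* For $I\subset\{1,\dots,m\}$, put
$$\Gamma_I=\sum_{i\in I}u_iG_i',\qquad U_I=\sum_{i\in I}u_i(V_i-\mathbb EV_i).$$
Then $\Xi$ is four times the average, over all $I$, of $\langle\Gamma_I+U_I,\ \Gamma_{I^c}+U_{I^c}\rangle$. The vector $\Gamma_I$ is centred Gaussian with covariance at most $I_p$, so $|\Gamma_I|_s\le C(\sqrt p+\sqrt s)$. Symmetrization, the Kahane–Khintchine inequality and Minkowski's inequality give
$$|U_I|_s\le C\sqrt s\,\max_i|V_i|_s\le C\sqrt{s(s+\ell)}.$$
The pairs $(\Gamma_I,U_I)$ and $(\Gamma_{I^c},U_{I^c})$ are independent. Moreover $|\langle\Gamma_I,S\rangle|_s\le\sqrt s\,|S|_s$ for any $S$ independent of $\Gamma_I$. Expanding the inner product into four terms therefore yields
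$$|\Xi|_s\le C\big(\sqrt{ps}+s+s\sqrt{s+\ell}+s(s+\ell)\big),$$
which proves the lemma. ∎

We now allow a measurable function $Y=f(X)\in\mathbb R^p$ to replace $X$ in the means and norms that define $\Delta$, $\hat\Delta$ and $\hat b$. Membership in $A$ and $B$ is still determined by $X$.

**Lemma 6.2.** *Let $Y=f(X)$ be centred and $1$-sub-Gaussian. Fix disjoint Borel sets $A,B$, and let $n\ge3$ and $s\ge2\log n$. With probability at least $1-7e^{-s}$,*
$$|\hat\alpha_E-\alpha_E|\le\sqrt{2\alpha_Es/n}+s/n\qquad\text{for }E=A,B, \tag{5}$$
*and $U=n^{-1}\sum_{i\ne k}u_iu_k\langle Y_i,Y_k\rangle$ satisfies*
$$|U-\Delta(A,B)|\le C\big(\sqrt{s/n}+\sqrt{ps}/n+s^2/n\big).$$

*Proof.* By Bernstein's inequality, (5) fails with probability at most $4e^{-s}$. Assume $\alpha:=\alpha_A\le\alpha_B$. The case $\alpha=0$ is trivial, so let $\alpha>0$ and $\ell=\log(e/\alpha)$. Note that $\ell\sqrt\alpha\le2$.

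For $E=A,B$, Jensen's inequality gives $e^{\langle v,\mu_E\rangle}\le\alpha^{-1}e^{\|v\|^2/2}$. Taking $v=\mu_E$ shows that $\|\mu_E\|^2\le2\ell$. Hence $\|\mu_A-\mu_B\|^2\le8\ell$.

If $\alpha<e^{-2s}$, then $\Delta\le8\alpha\ell\le16/n$. Also $n_A=0$, and hence $U=0$, except with probability $n\alpha\le e^{-s}$. We may therefore assume $\alpha\ge e^{-2s}$, so that $\ell\le3s$.

Condition on which observations fall in $A$ and which in $B$, for an outcome satisfying (5). With $h=h(\alpha_A,\alpha_B)$, we claim that
$$\hat h\le2\alpha+2s/n,\qquad|\hat h-h|\le C\big(\sqrt{\alpha s/n}+s/n\big). \tag{6}$$
The first bound follows from $\hat h\le\hat\alpha_A$. If $\alpha<16s/n$, it implies the second, because $h\le\alpha$. If $\alpha\ge16s/n$, both masses have relative error at most $2\sqrt{s/(n\alpha)}\le1/2$. The same then holds for $h$, which is increasing and homogeneous of degree one. This proves (6).

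Let $\nu_i\in\{\mu_A,\mu_B\}$ be the conditional mean of $Y_i$ for $X_i\in A\cup B$. Put $Y_i^\circ=Y_i-\nu_i$ and $w=\sum u_i\nu_i$, so that $\|w\|^2=n\hat h\|\mu_A-\mu_B\|^2$. Then
$$nU=\|w\|^2-\sum_iu_i^2\|\nu_i\|^2+2\sum_iu_i\langle Y_i^\circ,w-u_i\nu_i\rangle+\sum_{i\ne k}u_iu_k\langle Y_i^\circ,Y_k^\circ\rangle.$$
Conditionally, these $Y_i$ are independent, and each has a density bounded by $1/\alpha$ with respect to the law of $Y$. We bound the four terms in turn.

1. By (6), $\big|\|w\|^2-n\Delta\big|\le C\ell(\sqrt{n\alpha s}+s)\le C(\sqrt{ns}+s^2)$.

2. The second term is at most $2\ell\le6s$ in absolute value.

3. By (4), conditionally $\mathbb Ee^{\langle v,Y_i\rangle^2/4}\le e^\ell$ for unit $v$. Jensen's inequality gives $\mathbb Ee^{\langle v,Y_i\rangle^2/(8\ell)}\le2$, so $\langle v,Y_i^\circ\rangle$ has sub-Gaussian norm at most $C\sqrt\ell$. By (6), $\|w-u_i\nu_i\|\le C\sqrt{\ell(n\alpha+s)}$. Hoeffding's inequality for sub-Gaussian sums [18, Chapter 2] then bounds the third term by $C\ell\sqrt{s(n\alpha+s)}\le C(\sqrt{ns}+s^2)$, except with probability $2e^{-s}$.

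4. By Lemma 6.1 and Markov's inequality, the last term is at most $C(\sqrt{ps}+s^2)$ in absolute value, except with probability $e^{-s}$.

Dividing by $n$ finishes the proof. ∎

### 6.3 Proof of Theorem 3.1

*Part (a).* We prove it for any $\sigma$-sub-Gaussian $Y=f(X)\in\mathbb R^p$, with no assumption on $X$. After centring and scaling, $\mathbb EY=0$ and $\sigma=1$. Put $s=20L$ and $N=n^6$.

We first prove (2). By (4),
$$\mathbb P(\|Y_i\|^2>2p+4s)\le e^{-s}. \tag{7}$$
Conditioning on $Y_i$ shows that $|\sum_{k\ne i}\langle Y_i,Y_k\rangle|\le\|Y_i\|\sqrt{2ns}$, except with probability $2e^{-s}$. Since $p/n\le\sqrt p$, we obtain
$$\max_i|\langle Y_i,\bar Y\rangle|\le C(\sqrt{ps}+s),$$
except with probability $3ne^{-s}$. The same bound holds for $\|\bar Y\|^2$, which is the average of the $\langle Y_i,\bar Y\rangle$. Expanding $\|Y_i-\bar Y\|^2$ gives (2). Furthermore,
$$\hat\Delta-\hat b-U=\frac1n\sum_iu_i^2\big(\|Y_i\|^2-\|Y_i-\bar Y\|^2\big),$$
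so on this event $|\hat\Delta-\hat b-U|\le Cr$ for all splits.

Next we discretize the thresholds. For each $j$, call *grid cuts* the sets $\emptyset$ and $\mathcal S$, together with both cuts at each $k/N$-quantile of $X(j)$, $1\le k<N$. These quantiles delimit at most $N$ open slabs, each of mass at most $1/N$. The probability that some slab, for some variable, contains two observations is at most $pn^2/(2N)\le n^{-2}/2$.

Suppose this does not happen. A cut that is not a grid cut has its threshold inside a slab, so it agrees on the sample with one of the two grid cuts bordering that slab. Every split $(A,B)$ of order $D$ thus agrees on the sample with a grid split $(A',B')$ such that
$$P(A\triangle A')+P(B\triangle B')\le2D/N.$$
The two splits have the same empirical quantities. By Lemma 3.1 and Remark 3.1, their gains differ by at most $C(D/N)^{1/4}\le Cr$. Their masses also differ by at most $Cr$.

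There are at most $(4pN)^D\le e^{10L}$ grid splits. Applying Lemma 6.2 to each of them proves (1). The total probability of failure is at most $n^{-2}/2+7e^{-10L}+3ne^{-20L}\le n^{-2}$.

*Part (b).* Choose $\alpha_0$ with $\psi(\alpha_0)<\theta/2$ and an integer $D>1/\alpha_0$. We use the following deterministic fact.

> **Claim.** Let $e\le\theta/4$. Suppose that on all splits of order $D$ the score is within $e$ of $\Delta$, and the empirical masses are within $e$ of the true ones. Suppose also that $|\hat\tau-\tau|\le e$ and $|\hat\theta-\theta|\le e$. Then $\hat T_n$ is a $2e$-tree of depth less than $D$.

To prove it, let $t$ be a node of depth less than $D$. If $t$ is a leaf, then $\hat\alpha_t<\hat\tau$ or all its scores are below $\hat\theta$. Hence $\alpha_t\le\tau+2e$ or $\Delta^*(t)\le\theta+2e$.

If $t$ is split by $H$, then $\alpha_t\ge\tau-2e$. The score of $H$ is at least $\hat\theta>0$, so it is maximal among all cuts. Therefore
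$$\Delta(t,H)\ge\max\{\Delta^*(t),\theta\}-2e\ge\theta/2.$$
By Remark 3.1, no path of such splits reaches depth $D$. This proves the claim.

Here $D$ depends only on $\sigma$ and $\theta$. By (a), the required bounds hold with $e=K'r_n$ for the corrected score and $e=K'r_n+\omega_n$ for the plain score, where $K'=K'(\sigma,\theta)$. If $e\le\theta/4$, the claim applies. If $e>\theta/4$, it suffices to enlarge $K$, because every tree is a $\max\{1,\theta,\sigma^2\}$-tree. ∎

### 6.4 Proof of Theorem 3.2

Under H1, the function
$$\varphi(\eta)=C\sigma^2\sqrt\eta+2\sup_{\mathbb P(E)\le\eta}\mathbb E\big((\xi_1+\mathbb E\xi_1)^2\,1_E\big)$$
is admissible for every $n$ and tends to zero with $\eta$. So $\psi$, $\alpha_0$ and $D$ can be chosen independently of $n$. The assumption on $p$ implies that $p\le n^2$ eventually and that $p\log n=o(n^2)$. Hence $r\to0$.

Below, suprema are over splits of order $D$, and superscripts show the vector used in place of $X$. By orthogonality, each of $\Delta$, $\hat\Delta$ and $\hat b$ is the sum of its versions for $Z$ and $W$. By Section 6.3 and the Borel–Cantelli lemma, almost surely
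$$\sup|\hat\Delta^W-\hat b^W-\Delta^W|\to0,$$
and the empirical masses converge uniformly.

For $Z$, we have $\hat b^Z\le4\max_{i\le n}\xi_i^2/n\to0$ a.s. For an integer $M$, put $Z'=Z1_{\{\|Z\|\le M\}}$ and $Z''=Z-Z'$. The vector $Z'$ is $M$-sub-Gaussian and $\hat b^{Z'}\le4M^2/n$. So Section 6.3 gives $\sup|\hat\Delta^{Z'}-\Delta^{Z'}|\to0$ a.s.

Let $\eta_M=\mathbb E\,\xi_1^21_{\{\xi_1>M\}}$. By the Cauchy–Schwarz inequality and the strong law,
$$\Delta^{Z''}\le\eta_M,\qquad\hat\Delta^{Z''}\le\frac1n\sum_i\xi_i^21_{\{\xi_i>M\}}\to\eta_M\quad\text{a.s.}$$
Both $\sqrt\Delta$ and $\sqrt{\hat\Delta}$ are seminorms in the vector being averaged. Consequently
$$\limsup_n\ \sup\Big|\sqrt{\hat\Delta^Z}-\sqrt{\Delta^Z}\Big|\le2\sqrt{\eta_M}.$$
Letting $M\to\infty$ and using $\Delta^Z\le\mathbb E\xi_1^2$, we get $\sup|\hat\Delta^Z-\Delta^Z|\to0$ a.s.

The corrected score is thus uniformly within $o(1)$ of $\Delta$. Under H2 we also have $\omega_n\to0$, by (2) for $W$ and by $\max_{i\le n}\xi_i^2=o(n)$ for $Z$. The plain score is then uniformly within $o(1)$ of $\Delta$ as well. The claim in Section 6.3 shows that $\hat T_n$ is an $\varepsilon_n$-tree with $\varepsilon_n\to0$, eventually of depth less than $D$. The rest of the proof is deterministic.

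*(i)* We use induction on the level, of which there are at most $D$. Suppose that the trees eventually agree in shape and variables above a given level. Suppose also that $P_n(\hat t\triangle t)\to0$ for corresponding nodes on that level. By Lemma 3.1,
$$\sup_H|\Delta(\hat t,H)-\Delta(t,H)|\le\psi\big(P_n(\hat t\triangle t)\big)\to0.$$
The margins $c$ in H3 then force $\hat t$ to be internal exactly when $t$ is, for large $n$.

In that case the cut $\hat H$ of $\hat t$ satisfies $\Delta(t,\hat H)\ge\Delta^*(t)-o(1)$. By (3), it eventually uses the variable of $H_t$, and $P_n(t\cap(\hat H\triangle H_t))\to0$. Under the stronger form of (3), the difference of the thresholds also tends to zero. Corresponding children differ by a set of probability at most
$$P_n(\hat t\triangle t)+P_n(t\cap(\hat H\triangle H_t)),$$
which completes the induction.

*(ii)* From any subsequence, extract one along which the shape and the variables are constant. Cuts on one variable are totally ordered by inclusion. We may therefore also assume that the cuts at each internal position form a monotone sequence.

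Both sides of each cut have probability greater than $\alpha_0$, so the thresholds stay bounded. The indicators of the cuts then converge pointwise to that of a cut, whose threshold is the limit of the thresholds. These limit cuts define a tree $T$, with $P(\hat t\triangle t)\to0$ at every node. In particular $d(\hat T_n,T)\to0$ along the subsequence.

By Lemma 3.1, the masses, the gains and the values of $\Delta^*$ converge at every node. Passing to the limit in the definition of an $\varepsilon_n$-tree shows that $T$ is a $0$-tree. Since the first subsequence was arbitrary, (ii) follows. ∎

### 6.5 Proof of Theorem 3.3

*Gaussian gains.* If $X\sim N(0,\Sigma)$, then $\mathbb E(X\mid X(k))=X(k)\,\Sigma e_k/\Sigma_{kk}$. With $\Phi$ the standard normal distribution function, this gives
$$\Delta(\mathcal S,\{x(k)\le a\})=\gamma_k\,g\big(a/\sqrt{\Sigma_{kk}}\big),\qquad\gamma_k=\frac{\|\Sigma e_k\|^2}{\Sigma_{kk}},\qquad g=\frac{(\Phi')^2}{\Phi(1-\Phi)}. \tag{8}$$
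For $z>0$, the square $[-z,z]^2$ lies in the disc of radius $\sqrt2z$. Comparing their Gaussian measures gives $(2\Phi(z)-1)^2<1-e^{-z^2}$, which is equivalent to $g(z)<2/\pi=g(0)$. Thus the even, continuous function $g$ has its unique maximum at $0$. It also vanishes at infinity.

*Fano's inequality.* Let $q=\lfloor p/2\rfloor\ge16$ and $P_0=N(0,I_p)$. Suppose that $Q_1,\dots,Q_q$ are laws of the sample with
$$\mathrm{KL}(Q_j\,\|\,P_0^{\otimes n})\le\tfrac14\log q. \tag{9}$$
Then every estimator of $j$ has average error probability at least $1-\frac14-\log2/\log q\ge\frac12$. We construct two such families.

*First family.* Let $0<\rho\le1/4$ satisfy $\rho^4\le q\log q/(6n^2)$. Let $w$ have entries $\pm\rho/\sqrt q$ in positions $q+1,\dots,2q$ and zeros elsewhere. For $j\le q$, let $P_{j,w}$ be the law of $G+G(j)w$, where $G\sim P_0$. Its covariance is
$$\Sigma=I+we_j^\top+e_jw^\top+ww^\top\le4I.$$
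Direct computation gives $\gamma_j=1+\rho^2$ and, for $k\neq j$,
$$\gamma_k=1+\frac{w_k^2(2+\rho^2)}{1+w_k^2}\le1+\frac{3\rho^2}q.$$
So every cut on a variable other than $j$ falls short of $\Delta^*(\mathcal S)$ by at least $\frac2\pi\cdot\frac{13}{16}\rho^2\ge\rho^2/2$.

Let $Q_j$ be the average of $P_{j,w}^{\otimes n}$ over the signs of $w$. Under $Q_j$, the columns of the data matrix outside positions $q+1,\dots,2q$ are independent standard Gaussian vectors. Given these, the other $q$ columns are independent with law $\frac12N(y,I_n)+\frac12N(-y,I_n)$, where $y$ is $\rho/\sqrt q$ times column $j$.

The likelihood ratio of this mixture with respect to $N(0,I_n)$ has second moment $\cosh\|y\|^2$. Its Kullback–Leibler divergence is therefore at most $\log\cosh\|y\|^2\le\|y\|^4/2$. Hence
$$\mathrm{KL}(Q_j\,\|\,P_0^{\otimes n})\le\frac q2\,\mathbb E\|y\|^4=\frac{\rho^4n(n+2)}{2q}\le\tfrac14\log q,$$
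and (9) holds.

*Second family.* Let $\beta=\min\{1,\sqrt{\log q/n}\}$ and $Q_j=N(0,I+\beta e_je_j^\top)^{\otimes n}$. The divergence equals $n(\beta-\log(1+\beta))/2\le n\beta^2/4$, so (9) holds. By (8), every cut on a variable other than $j$ loses at least $\beta/2$.

*Part (a).* The variable of $\hat H$ is an estimator of $j$. In each family it is wrong with probability at least $1/2$ under some member. Take the largest admissible $\rho$, and use the family with the larger loss. This loss is $\max\{\rho^2,\beta\}/2$, which gives the stated bound.

*Part (b).* For large $n$ in the subsequence, a fixed $\rho=\rho(\kappa)>0$ is admissible. Any sequence of laws $P_{j,w}$ then satisfies H1, with $Z=0$ and $\sigma=2$. It also satisfies H3, with leaves $H_j=\{x(j)\le0\}$ and $H_j^c$. Indeed, the leaves have mass $1/2<\tau$, the root gain exceeds $2/\pi>\theta$, and (3) follows from the gap $\rho^2/2$ and the properties of $g$.

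Let $\{\hat A,\hat A^c\}$ be the estimated partition, and consider the pseudometric
$$\pi_P(A,A')=\min\{P(A\triangle A'),\,P(A^c\triangle A')\}.$$
Under the better matching, the error of the partition is $2\pi_P(\hat A,H_j)$ with $P=P_{j,w}$. Since $\mathrm{KL}(P_{j,w}\|P_0)=\rho^2/2$, Pinsker's inequality bounds the total variation distance between these laws by $\rho/2\le1/8$. An error below $1/4$ thus implies $\pi_{P_0}(\hat A,H_j)<1/4$.

But $\pi_{P_0}(H_j,H_k)=1/2$ for $k\ne j$. So on this event the estimator $\arg\min_{k\le q}\pi_{P_0}(\hat A,H_k)$ equals $j$. By Fano's inequality, the event has probability at most $1/2$ for some $(j,w)$. ∎

### 6.6 Proof of Theorem 3.4

We work in $\mathbb R^J$. Let $\hat Q$ be the empirical law of $X_J$. By the Vapnik–Chervonenkis inequality and the Borel–Cantelli lemma, almost surely $\hat Q-Q\to0$ uniformly over boxes.

Let $A$ be a union of leaves of $T$, and let $\hat A$ be the corresponding union for $\hat T_n$. By Remark 3.1, $Q(A)\ge\alpha_0$. For every box $E$ we have $\hat Q(E\cap\hat A)\to Q(E\cap A)$. Hence $\hat Q(\cdot\mid\hat A)$ converges weakly to $Q(\cdot\mid A)$.

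Let $\hat F_A$ be the set of observations in $\hat A$. Every open box that meets $F_A$ eventually meets $\hat F_A$. Conversely, since the thresholds converge, every limit point of a sequence chosen from the sets $\hat F_A$ lies in $\operatorname{supp}Q\cap\bar A=F_A$. So $\operatorname{dist}(\cdot,\hat F_A)\to\operatorname{dist}(\cdot,F_A)$ pointwise. These functions are $1$-Lipschitz, so the convergence is locally uniform.

For two unions of leaves $A$ and $B$, the law of $\operatorname{dist}(\cdot,\hat F_B)$ under $\hat Q(\cdot\mid\hat A)$ therefore converges weakly to its population counterpart. The quantile functions converge almost everywhere. They are uniformly bounded on $(0,\delta]$, since they are nonnegative, monotone and convergent at some point of $(\delta,1)$. By dominated convergence, all the finitely many dissimilarities converge.

No population comparison is an equality, so for large $n$ the two algorithms perform the same merges. The final groups are then corresponding unions of leaves, and
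$$\sum_iP_n(\hat t_i^*\triangle t_i^*)\le\operatorname{err}(\hat T_n,T)\to0.\qquad∎$$
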